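# Optimal Certified Robustness of Graph Classification at Every Graph via Node Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing with independent edge flips certifies a graph classifier through the Neyman–Pearson lemma. At a given confidence, the resulting radius is the same for every graph, because the analysis ignores that graph classifiers are invariant under relabeling of the nodes. We determine the best radius for invariant classifiers at every attributed graph, up to constant factors and an arbitrarily small change of the noise level. The radius is $\kappa^2$, where $\kappa$ is the least $k$, above a floor set by the confidence, such that some $k$ nodes can be re-identified in an unlabeled noisy copy with probability $e^{-k^2}$. We evaluate this radius for random graphs and for vertex-transitive graphs. On hypercubes it drops from $\Theta(\log^2 n)$ to $\Theta(\log n)$ at an explicit noise level.

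## I. Introduction

A few edge changes can alter the label that a neural network gives to a graph. Gao, Hu and Gong [1] defend against this by flipping each node pair independently with probability $1-\beta$ and returning the most likely label of a base classifier. If that label has probability $1-\eta$, the Neyman–Pearson lemma certifies $\Theta(\log(1/\eta))$ flips for fixed $\beta$.

This is the best possible guarantee for arbitrary functions of the adjacency matrix [3], [4]. However, the worst such function reads exactly the entries that the attacker changes. A graph classifier does not see node indices, so it must first find the attacked nodes in the noisy graph. How hard that is depends on the graph, through its approximate symmetries as well as its exact ones.

This raises the question of how many flips the smoothed classifier of [1] is really guaranteed to withstand at a given graph. We answer it with no assumption on the graph. Our contributions are the following.

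- We prove that the optimal radius is of order $\kappa^2$, where $\kappa$ measures the anonymity of the nodes. Every attackable classifier yields a way to re-identify nodes, and every sufficiently good way to re-identify nodes yields an attackable classifier.
- We show that attacks of this size need to touch only $O(\kappa)$ nodes, and that they overturn predictions of confidence $1-e^{-\Omega(\kappa^2)}$.
- We compute the order of the radius for random graphs and for the eight topologies used in [1]. We also locate a phase transition common to all sparse vertex-transitive graphs.
- Under a planted clique conjecture, we show that efficient classifiers withstand $n^{1/2-\varepsilon}$ flips at low-degree graphs. All our other results are unconditional.

Section II reviews earlier work. Section III states and proves the main theorem, Section IV applies it to graph families, and Section V concludes.

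## II. Related Work

We draw on two lines of research, on robustness certificates and on finding hidden structure in unlabeled graphs.

### A. Certified Robustness in Graph-Based Learning

Neyman–Pearson certificates were developed for Gaussian noise in [2], for discrete noise in [3], and for graphs in [1], [4], [5]. Wang et al. [4] prove tightness when nothing is assumed about the model, and ask how knowledge of the model can improve the guarantee. Scholten et al. [6] use the message-passing structure against attacks on node features.

The closest work is that of Schuchardt and Günnemann [7], who introduced invariance-aware certificates. They obtain tight ones for translations and low-dimensional rotations. For permutations they give the orbit of the usual certified ball. On graphs, this turns an $\ell_0$ certificate into an edit-distance certificate with the same radius [8]. We know of no earlier characterization of the optimal radius under relabeling.

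### B. De-anonymization and Planted Subgraphs

Backstrom, Dwork and Kleinberg [9] re-identify nodes by planting a random pattern on $O(\log n)$ of them. Our attack also uses a random pattern. Thresholds for re-identification are known for correlated random graphs [10]. When the clean graph is empty, our question is that of detecting a planted subgraph, studied for general subgraphs in [11] and for matchings and spanning trees in [12]. There the null law is a product measure. Here both laws are mixtures over relabelings of an arbitrary graph.

Bounding Fourier coefficients of an invariant function by orbit sizes is an idea used by Bourgain and Kalai [13]. We replace orbit size by re-identification probability, which needs no exact symmetry. Our use of reverse hypercontractivity to boost a small success probability is in the spirit of [16].

## III. Optimal Certified Robustness for Graph Classification

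### A. Notations and Graph Classification Model

A graph $G$ has node set $V=\{1,\dots,n\}$ and arbitrary node features, which are never perturbed. For a set $F$ of node pairs, $G\oplus F$ is $G$ with those pairs flipped, and $V(F)$ is the set of their endpoints. Logarithms are natural.

For $\beta\in(1/2,1)$, the noisy graph $N_\beta G$ is obtained by flipping each pair independently with probability $1-\beta$. If $\beta<\beta'$, further independent flips turn $N_{\beta'}G$ into $N_\beta G$. We call this *degrading*.

A base classifier $f$ is *invariant* if $f(\pi G)=f(G)$ for every permutation $\pi$ of the nodes, acting on edges and features. The smoothed classifier returns the class $c$ that maximizes
$$p_c^\beta(G)=\Pr[f(N_\beta G)=c].$$

### B. Attack Model

The attacker replaces $G$ by $G\oplus F$ at cost $|F|$. For $p>1/2$, let $L^*_\beta(G,p)$ be the least $|F|$ for which some invariant $f$ and some class $c$ satisfy
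$$p^\beta_c(G)\ge p\quad\text{and}\quad p^\beta_c(G\oplus F)\le 1/2 .$$
The best certificate that uses only $G$, the confidence $p$ and invariance covers exactly the sizes below $L^*_\beta(G,p)$.

We compare this with a re-identification problem. An observer knows $G$ and a set $S\subseteq V$, sees $\pi(N_\beta G)$ for a uniformly random $\pi$, and tries to name the set $\pi(S)$. Write $e^{-h_\beta(S)}$ for the best success probability.

A *locator* is a randomized map $\mathcal A$ from graphs to node sets such that $\mathcal A(\pi Y)$ has the law of $\pi\mathcal A(Y)$. Any strategy of the observer becomes a locator if we relabel its input at random and undo the relabeling on its output. Hence
$$e^{-h_\beta(S)}=\max_{\mathcal A}\ \Pr[\mathcal A(N_\beta G)=S].$$

Degrading, guessing at random, and taking a random subset of the output give, for $\beta<\beta'$ and $S'\subseteq S$,
$$h_{\beta'}(S)\le h_\beta(S)\le |S|\log n,\qquad h_\beta(S')\le h_\beta(S)+\log\binom{|S|}{|S'|}. \tag{1}$$

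For an integer $k_0\le n$, define the *anonymity number*
$$\kappa_\beta(G,k_0)=\min\{\,|S| : |S|\ge k_0,\ h_\beta(S)\le |S|^2\,\}.$$
By (1), it is nonincreasing in $\beta$ and at most $\max(k_0,\lceil\log n\rceil)$.

### C. Achieving the Optimal Radius with Randomized Smoothing

**Theorem 1.** *For all $1/2<\beta<\beta'<1$ there is a constant $C$ such that the following holds for every $n$, every attributed graph $G$ on $n$ nodes, and every integer $k_0$ with $C\le k_0\le n$.*

*(a) (Certificate.) Let $\kappa=\kappa_{\beta'}(G,k_0)$. For every invariant $f$, every class $c$ and every $F$ with $|F|\le\kappa^2/C$,*
$$|p_c^\beta(G\oplus F)-p_c^\beta(G)|\le e^{Ck_0^2}\zeta^{1/4},\qquad \zeta=\min\Big\{1-p_c^\beta(G),\ \max_v e^{-h_{\beta'}(\{v\})}\Big\}.$$

*(b) (Attack.) Let $\kappa=\kappa_\beta(G,k_0)$. There are an invariant $f$ with classes $0,1$ and a set $F$ with $|F|\le C\kappa^2$ and $|V(F)|\le C\kappa$ such that*
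$$p_0^{\beta'}(G)\ge 1-e^{-\kappa^2/C},\qquad p_0^{\beta'}(G\oplus F)\le e^{-\kappa^2/C}.$$

In particular,
$$L^*_\beta\big(G,1-e^{-5Ck_0^2}\big)\ge \frac{\kappa_{\beta'}(G,k_0)^2}{C},\qquad L^*_{\beta'}\big(G,1-e^{-k_0^2/C}\big)\le C\,\kappa_\beta(G,k_0)^2. \tag{2}$$
The Neyman–Pearson radius at these confidences is $\Theta(k_0^2)$. Invariance therefore replaces $k_0^2$ by $\kappa^2$.

The two noise levels may be arbitrarily close. For any sequence of $n$-node graphs $G_n$, the exponent
$$\lim_{k_0\to\infty}\limsup_{n\to\infty}\frac{\log\big(\kappa_\beta(G_n,k_0)^2\big)}{\log\log n}$$
is monotone in $\beta$, so it is continuous outside a countable set. At each continuity point, (2) shows that it equals $\lim_{p\to1}\limsup_n \log L^*_\beta(G_n,p)/\log\log n$.

*Proof.* We first recall one known result and prove two lemmas on re-identification. The known result is the form that hypercontractivity [14] and reverse hypercontractivity [15] take for bounded functions.

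**Lemma 1.** *Let $\mu$ be a law on $\{0,1\}^2$ with full support. There are $K_0\ge1$ and $\gamma\in(1/2,1)$ with the following property. For every $N$, if the coordinate pairs of $\xi',\xi\in\{0,1\}^N$ are independent with law $\mu$, then all $u,v:\{0,1\}^N\to[0,1]$ satisfy*
$$\big(\mathbb Eu(\xi')\,\mathbb Ev(\xi)\big)^{K_0}\le \mathbb E[u(\xi')v(\xi)]\le\big(\mathbb Eu(\xi')\,\mathbb Ev(\xi)\big)^{\gamma}.$$

With slightly less noise, a guess that rarely succeeds becomes a list that almost always succeeds. Moreover, even the wrong entries of the list are easy to re-identify.

**Lemma 2.** *For $\beta<\beta'$ there is $K\ge1$ such that the following holds. Suppose $h_\beta(S)\le t$ with $t\ge1$. There is a deterministic map $\mathcal L$, commuting with relabeling, that assigns to each graph a list of at most $e^{Kt}$ sets of size $|S|$. For $Y=N_{\beta'}G$, each of the following events has probability at least $1-e^{-t}$:*

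*(i) $S\in\mathcal L(Y)$;*

*(ii) every $U\in\mathcal L(Y)$ has $h_\beta(U)\le Kt$.*

*Moreover, if $h_\beta(S_i)\le t$ for $i=1,\dots,T$ and $t\ge\max(1,\log 2T)$, then*
$$h_{\beta'}(S_1\cup\dots\cup S_T)\le KTt+1. \tag{3}$$

*Proof of Lemma 2.* Let $\mathcal A$ be an optimal locator for $S$ at level $\beta$. Let $q_U(Y)$ be the probability that $\mathcal A$ outputs $U$ on a degraded copy of $Y$. Put $\theta=e^{-2K_0t}$ and
$$\mathcal L(Y)=\{U:|U|=|S|,\ q_U(Y)\ge\theta\}.$$
This list has at most $1/\theta$ members. We apply Lemma 1 to the noise vectors $\xi'$ and $\xi$ before and after degrading. The function $v(\xi)$ is the probability that $\mathcal A(G\oplus\xi)$ is the set under consideration.

For (i), let $u$ indicate the event $q_S(Y)<\theta$, and let $a=\mathbb Eu$. The lower bound gives $(ae^{-t})^{K_0}\le\theta$, so $a\le e^{-t}$.

For (ii), let $w_U=\mathbb Eq_U(Y)$ and $a_U=\Pr[U\in\mathcal L(Y)]$. The upper bound gives $\theta a_U\le(a_Uw_U)^\gamma$. Thus
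$$a_U\le\theta^{-1/(1-\gamma)}w_U^{1+s},\qquad s=\frac{2\gamma-1}{1-\gamma}>0 .$$
We have $\sum_Uw_U\le1$. Also $w_U\le e^{-h_\beta(U)}$, since $\mathcal A$ is a locator. Summing over the sets with $h_\beta(U)>Kt$ bounds the failure probability by $\theta^{-1/(1-\gamma)}e^{-sKt}$. This is at most $e^{-t}$ for large $K$.

For (3), all the $S_i$ lie in their own lists with probability at least $1/2$. Choose a uniform member of each list and output the union. ∎

The next lemma shows that the constant in front of $|S|^2$ in the definition of $\kappa$ does not matter. Both parts of the theorem depend on it.

**Lemma 3.** *For $\beta<\beta'$ and $\Lambda\ge1\ge\lambda>0$ there is $B\ge1$ such that the following holds. If $|S|=k\ge B$ and $h_\beta(S)\le\Lambda k^2$, then some $S'$ satisfies $k/2\le|S'|\le Bk$ and $h_{\beta'}(S')\le\lambda|S'|^2$.*

*Proof of Lemma 3.* Put $t=\Lambda k^2$ and $T=\lceil 8K^2\Lambda/\lambda\rceil$, and take $B\ge T$ large. Let $\mathcal T$ be the family of $k$-sets $U$ with $h_\beta(U)\le Kt$. Start from $W=\emptyset$. Repeatedly add to $W$ a member of $\mathcal T$ that has at least $k/2$ nodes outside $W$. Stop after $T$ steps, or earlier if no such member exists.

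If $T$ steps are made, then $Tk/2\le|W|\le Tk$. By (3),
$$h_{\beta'}(W)\le K^2T\Lambda k^2+1\le\lambda T^2k^2/4\le\lambda|W|^2,$$
and we take $S'=W$.

Otherwise $|W|\le Tk$, and every member of $\mathcal T$ has more than $k/2$ nodes in $W$. By Lemma 2, with probability at least $1/2$ the list for $S$ is nonempty and contained in $\mathcal T$. Consider the locator that picks a uniform member of this list and outputs a uniform subset of it of size $\lceil k/2\rceil$. Its output is a subset of $W$ of that size with probability at least $2^{-k-1}$. Since $W$ has at most $2^{Tk}$ subsets, one such subset $S'$ has
$$h_{\beta'}(S')\le Tk+k+1\le\lambda k^2/4\le\lambda|S'|^2,$$
provided $B$ is large. ∎

**Proof of part (a).** Fix $\beta_1\in(\beta,\beta')$ and write $h=h_{\beta_1}$. Put $\rho=2\beta-1$ and $\tau=\rho/(2\beta_1-1)<1$. Lemmas 2 and 3 will be used for the pair $(\beta_1,\beta')$.

*Step 1: the classifier defines a locator.* Encode edge sets by sign vectors, and let $x$ encode $G$. For given features, let $\Psi$ be the multilinear extension of the indicator of $f\ne c$. Then $1-p^\beta_c(G)=\Psi(\rho x)$. For a set $A$ of pairs, let $\partial_A$ be the mixed partial derivative in those coordinates. Taylor's formula is exact and gives
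$$|p_c^\beta(G\oplus F)-p_c^\beta(G)|\le\sum_{\emptyset\ne A\subseteq F}2^{|A|}\,|\partial_A\Psi(\rho x)|. \tag{4}$$

Degrading a graph $y$ from level $\beta_1$ to level $\beta$ produces independent signs with means $\tau y_e$ and variance $1-\tau^2$. Expand $\Psi$ at $\tau y$ and take the second moment. Since $\Psi$ takes only the values $0$ and $1$ on sign vectors,
$$\sum_A(1-\tau^2)^{|A|}\big(\partial_A\Psi(\tau y)\big)^2=\Psi(\tau y)\le1 .$$

On input $y$, pick $A$ with probability equal to its term in this sum and output $V(A)$. With the remaining probability output $\emptyset$. This procedure is a locator because $f$ is invariant.

Let $m_A$ be the probability that it picks $A$ when $y=N_{\beta_1}G$. Multilinearity gives $\mathbb E\,\partial_A\Psi(\tau y)=\partial_A\Psi(\rho x)$. By Jensen's inequality and the definition of $h$,
$$(1-\tau^2)^{|A|}\big(\partial_A\Psi(\rho x)\big)^2\le m_A\le\min\{\Psi(\rho x),\ e^{-h(V(A))}\}.$$
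By (1), this implies $m_A\le2|A|\zeta$ for nonempty $A$. Hence $m_A^{1/2}\le 2^{|A|}\zeta^{1/4}e^{-h(V(A))/4}$. The right side of (4) is therefore at most $\zeta^{1/4}\Sigma$, where
$$\Sigma=\sum_{\emptyset\ne A\subseteq F}M^{|A|}e^{-h(V(A))/4},\qquad M=\frac4{\sqrt{1-\tau^2}} .$$
It remains to prove $\Sigma\le e^{Ck_0^2}$.

*Step 2: sets of intermediate size are hard to find.* Put $b=\log(1+M)$ and $\Lambda=8(b+3)$. Take $B$ from Lemma 3 with $\lambda=1$, and let $k=\lfloor\kappa/(2B)\rfloor+1$. We choose $C\ge4B^2$, so that $|F|\le k^2$.

If $k<2k_0$, then $\Sigma\le e^{b|F|}\le e^{4bk_0^2}$ and we are done. Assume $k\ge2k_0$, which implies $Bk<\kappa$. Then
$$h(S)>\Lambda|S|^2\qquad\text{whenever }2k_0\le|S|\le k. \tag{5}$$
Otherwise Lemma 3 would give a set $S'$ with $k_0\le|S'|<\kappa$ and $h_{\beta'}(S')\le|S'|^2$, contrary to the definition of $\kappa$.

*Step 3: few attacked nodes are easy to find.* We claim that for every $t\ge k_0$,
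$$\#\{v\in V(F):h(\{v\})\le t\}\le 9K^2t^2. \tag{6}$$
Let $m=\lceil2Kt\rceil\le3Kt$. If $m\ge\kappa$, then $|V(F)|\le2|F|\le\kappa^2\le m^2$, which gives (6). If $m<\kappa$, there are fewer than $m$ such nodes. Indeed, $t\ge\log2m$ because $k_0$ is large. So by (3), any $m$ such nodes would form a set $S$ with $h_{\beta'}(S)\le Kmt+1\le m^2$. This contradicts the definition of $\kappa$.

For every $j\ge1$, (6) gives
$$\sum_{v\in V(F)}e^{-h(\{v\})/(8j)}\le\int_0^\infty 9K^2(k_0+8js)^2e^{-s}\,ds\le1152K^2(k_0+j)^2 .$$
By (1), a set $S$ of size $j$ has $h(S)\ge j^{-1}\sum_{v\in S}h(\{v\})-\log j$. Therefore, as $k_0$ is large,
$$\sum_{S\subseteq V(F),\,|S|=j}e^{-h(S)/8}\le j\big(1152K^2(k_0+j)^2\big)^j\le e^{j(k_0+j)}. \tag{7}$$

*Step 4: summation.* Split $\Sigma$ according to $j=|V(A)|$. For a fixed set $S$ of size $j$, the sum of $M^{|A|}$ over all $A$ with $V(A)=S$ is at most $e^{bj^2}$.

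- By (7), the terms with $j<2k_0$ total at most $2k_0e^{(4b+6)k_0^2}$.
- By (5) and (7), each $j$ with $2k_0\le j\le k$ contributes at most $e^{bj^2}e^{-\Lambda j^2/8}e^{2j^2}=e^{-j^2}$.
- If $j>k$, apply (5) to a $k$-subset of $V(A)$. By (1), $h(V(A))\ge\Lambda k^2-j\ge(\Lambda-2)k^2$. These terms total at most $e^{b|F|-(\Lambda-2)k^2/4}\le1$.

Thus $\Sigma\le e^{Ck_0^2}$ for large $C$, which proves (a).

**Proof of part (b).** Again fix $\beta_1\in(\beta,\beta')$, and take $K$ from Lemma 2 for $(\beta_1,\beta')$. Now put
$$\rho=2\beta'-1,\qquad \chi=\frac{\rho^2}{\beta'(1-\beta')},\qquad \theta=\frac{\rho^2}{40\,(K(\chi+2)+2)},\qquad \lambda=\frac{\theta^2\rho^2}{40}.$$
Apply Lemma 3, for the pair $(\beta,\beta_1)$ and $\Lambda=1$, to a set attaining $\kappa$. We get a set $S$ of size $k$ with $\kappa/2\le k\le B\kappa$ and $h_{\beta_1}(S)\le\lambda k^2$. Since $k\ge C/2$, we may assume that $k$ is large.

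Let $P=\binom k2$ and $t=(\chi+2)\theta^2P\ge\lambda k^2$. Let $\mathcal L$ be the list map of Lemma 2 for $S$ and $t$.

Choose $F$ by including each pair inside $S$ independently with probability $\theta$. Define $f_F(Y)=1$ if there are $U\in\mathcal L(Y)$ and a bijection $\phi:S\to U$ such that
$$\sum_{e\in\binom S2}(\mathbf 1_F(e)-\theta)\,z_e\ge\frac{\theta\rho P}4,\qquad z_e=Y_{\phi(e)}\oplus G_e. \tag{8}$$
Here $Y_e$ and $G_e$ are edge indicators. Otherwise let $f_F(Y)=0$. For each $F$, this classifier is invariant. We bound its two errors on average over $F$.

*Clean input.* Here $Y=N_{\beta'}G$ is independent of $F$. For fixed $Y,U,\phi$, the sum in (8) is a binomial variable of mean at most $\theta P$, minus its mean. By Bernstein's inequality, (8) has probability at most $e^{-\theta\rho^2P/40}$. There are at most $e^{Kt}k!$ choices of $(U,\phi)$, and $k!\le e^{\theta^2P}$ for large $k$. By the choice of $\theta$,
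$$\Pr[f_F(Y)=1]\le e^{-\theta^2P}.$$

*Attacked input.* Now $Y=N_{\beta'}(G\oplus F)$. Averaged over $F$, its law differs from that of $N_{\beta'}G$ only in that the flip rate inside $S$ is larger by $\theta\rho$. The likelihood ratio has second moment $(1+\chi\theta^2)^P$. Cauchy–Schwarz and Lemma 2(i) give
$$\Pr[S\notin\mathcal L(Y)]\le e^{(\chi\theta^2P-t)/2}=e^{-\theta^2P}.$$
Take $U=S$ and let $\phi$ be the identity. The summands in (8) are independent, lie in an interval of length one, and have mean $\theta(1-\theta)\rho\ge\theta\rho/2$. By Hoeffding's inequality, (8) fails with probability at most $e^{-\theta^2\rho^2P/8}$.

On average, the two errors sum to at most
$$3e^{-\theta^2\rho^2P/8}\le e^{-\lambda k^2}\le e^{-\lambda\kappa^2/4}.$$
Some fixed $F$ does at least as well. It lies inside $S$, and $|S|\le B\kappa$. This proves (b) and completes the proof of Theorem 1. ∎

To use the certificate, one estimates the confidence by Monte Carlo sampling as in [1] and supplies any lower bound on $\kappa$. That bound depends on the graph but not on the classifier. The following one can be computed in polynomial time. Let $d(v,w)$ be the number of nodes adjacent to exactly one of $v$ and $w$, and put
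$$m_\beta(v)=\sum_{w\text{ with the features of }v}\Big(\frac{1-\beta}{\beta}\Big)^{2d(v,w)}.$$

**Proposition 1.** *If all but at most $k_0/2$ nodes have $m_\beta(v)\ge m$, then $\kappa_\beta(G,k_0)\ge\frac14\log m$.*

*Proof.* Let $S=\{v_1,\dots,v_k\}$ attain $\kappa$. Consider the observer's posterior on $\pi$, conditioned also on $\pi(v_1),\dots,\pi(v_{i-1})$. Let $w\notin\{v_1,\dots,v_{i-1}\}$ have the features of $v_i$. Swapping $v_i$ and $w$ changes at most $2d(v_i,w)$ pairs. So for each node $y$, the event $\pi(w)=y$ is at least $((1-\beta)/\beta)^{2d(v_i,w)}$ times as likely as $\pi(v_i)=y$.

These events are disjoint for different $w$. The weights sum to at least $\max(1,m_\beta(v_i)-i+1)\ge m_\beta(v_i)/i$. Hence $\pi(v_i)=y$ has probability at most $i/m_\beta(v_i)$. Multiply over $i$ and sum over the $k!$ orderings of the guess. This gives
$$k^2\ge h_\beta(S)\ge \tfrac k2\log m-2k\log k .$$
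The claim follows from $2\log k\le k$. ∎

## IV. Performance Evaluation

### A. Setup

The evaluation is analytic. We fix $\beta$ and $p<1$, take graphs without features, and let $n\to\infty$. By (2), every graph has $L^*_\beta(G,p)=O(\log^2n)$.

The law of a locator's output is invariant under the automorphisms of $G$. Therefore
$$h_\beta(S)\ge\log|\text{orbit of }S\text{ under }\operatorname{Aut}(G)|. \tag{9}$$
For vertex-transitive graphs this gives $\zeta\le1/n$ in Theorem 1(a). At these graphs the certificate holds for every fixed $p>1/2$.

### B. Results

**Impact of the topology.** In a random graph $G(n,1/2)$, the whole relabeling can be recovered with probability $1-o(1)$ at any fixed $\beta$ [10]. So almost every graph has $h_\beta(S)\le1$ for all $S$, and $\kappa=k_0$. At these graphs the Neyman–Pearson radius has the optimal order even for invariant classifiers.

The graphs used in [1] behave differently. Consider cycles, stars, wheels, grids, complete graphs, circular ladders, and lollipops with both parts of linear size. In each, all but at most one node have $m_\beta(v)=\Omega(n)$ at every fixed $\beta$. By Proposition 1 and (2), the radius is $\Theta(\log^2n)$ once $p$ exceeds a constant $p_0(\beta)<1$.

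Intermediate orders also occur. The rook's graph has the $n=m^2$ squares of a board as nodes. Two squares are adjacent if they share a row or a column.

**Proposition 2.** *For fixed $p\in(1/2,1)$, the rook's graph has $L^*_\beta(G,p)=\Theta(\log^{4/3}n)$.*

*Proof.* It suffices to show $\kappa=\Theta(\log^{2/3}n)$ for every fixed noise level and fixed $k_0$. A set of $k\le\lceil\log n\rceil$ squares meets at least $\sqrt k$ rows or at least $\sqrt k$ columns. Its orbit therefore has size at least $(m/k)^{\sqrt k}$, and (9) gives the lower bound.

For the upper bound, let $\hat G$ be uniform among the copies of $G$ on $V$ nearest to the noisy graph. A copy that differs from $G$ in $i$ pairs is at least as near as $G$ with probability at most $e^{-(2\beta-1)^2i/2}$. A union bound over the at most $n!$ copies shows that $\hat G$ and $G$ differ in $O(n\log n)$ pairs in expectation.

The law of $\hat G$ is invariant under $\operatorname{Aut}(G)$, whose two orbits on pairs have size $\Omega(n^{3/2})$. Hence each pair is wrong with probability $O(\log n/\sqrt n)$.

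Let $S$ be a $j\times j$ sub-board with $j=\lceil2\log^{1/3}n\rceil$. With probability $1-o(1)$, it induces a $j\times j$ rook's graph in $\hat G$. Every such induced subgraph is a sub-board of $\hat G$, since cliques lie in rows or columns. There are at most $n^j$ sub-boards. Choosing one uniformly gives $h_\beta(S)\le j\log n+1\le j^4=|S|^2$. ∎

**Impact of the noise level.** The eighth topology in [1] is the hypercube, where the answer depends on $\beta$. Put
$$D(\beta)=(2\beta-1)\log\frac{\beta}{1-\beta},$$
the Kullback–Leibler divergence between the Bernoulli laws with means $\beta$ and $1-\beta$.

**Theorem 2.** *Fix $\beta,p\in(1/2,1)$ and $\varepsilon>0$. Let $G$ be vertex-transitive of degree $d$. Then $L^*_\beta(G,p)=\Omega(\log n)$. Moreover:*

*(i) if $dD(\beta)\le(2-\varepsilon)\log n$, then $L^*_\beta(G,p)=\Theta(\log^2n)$;*

*(ii) if $dD(\beta)\ge(2+\varepsilon)\log n$, then $L^*_\beta(G,p)=O(\log n+\log^2d)$.*

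For the hypercube, the threshold is $D(\beta)=2\log2$, that is, $\beta\approx0.868$. The radius is $\Theta(\log^2n)$ below this value and $\Theta(\log n)$ above it. The experiments in [1] use noise levels on both sides.

*Proof.* Fix a large constant $k_0$. The orbit of a $k$-set has size at least $n/k$. So (9) gives $\kappa^2=\Omega(\log n)$ at every noise level, which proves the first claim.

(i) Choose $\beta<\beta'<\beta''$ with $dD(\beta'')\le(2-\varepsilon/2)\log n$. Let $S$ attain $k=\kappa_{\beta'}(G,k_0)$, and note that $k\to\infty$. Let $Z=\pi(N_{\beta''}G)$ for uniform $\pi$. Lemma 2(i) with $t=k^2$ bounds the Shannon entropy of the restriction of $\pi$ to $S$:
$$H(\pi|_S\mid Z)\le\log2+Kk^2+\log k!+e^{-k^2}k\log n .$$
The same bound holds for every image of $S$ under $\operatorname{Aut}(G)$. These images cover all nodes equally often, so Shearer's inequality gives
$$H(\pi\mid Z)\le\frac nk\,H(\pi|_S\mid Z)=O(nk)+o(n\log n).$$

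On the other hand, the mutual information $I(\pi;Z)$ is at most the divergence of the law of $Z$ given $\pi$ from $G(n,1-\beta'')$. That divergence is $D(\beta'')dn/2\le(1-\varepsilon/4)n\log n$. Hence $H(\pi\mid Z)\ge(\varepsilon/4-o(1))n\log n$. It follows that $k=\Omega(\log n)$, and Theorem 1(a) applies.

(ii) Choose $\beta_0<\beta$ with $dD(\beta_0)\ge(2+\varepsilon/2)\log n$, and a small constant $\theta>0$. Let $E=dn/2$. Call a copy of $G$ on $V$ *plausible* if at least $(\beta_0-\theta)E$ of its edges appear in $N_{\beta_0}G$. The graph $G$ itself is plausible with probability $1-o(1)$.

A copy sharing fewer than $\theta E$ edges with $G$ is plausible only if the noise creates at least $(\beta_0-2\theta)E$ of its other edges. For small $\theta$, the Chernoff bound makes this probability at most $e^{-(1+\varepsilon/8)n\log n}$. So with probability $1-o(1)$, every plausible copy shares at least $\theta E$ edges with $G$.

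Let a locator choose uniformly a plausible copy, a node $v$, and $k\le\theta d/4$ neighbors of $v$ in that copy. It outputs those $k$ nodes. With probability at least $\theta/2-o(1)$, the node $v$ is incident to at least $\theta d/2$ shared edges. In that case the output lies in the true neighborhood of $v$ with probability at least $(\theta/4)^k$.

At most $nd^k$ sets of size $k$ lie in a neighborhood of $G$. So one of them satisfies
$$h_{\beta_0}(S)\le\log n+k\log(4d/\theta)+O(1).$$
This is at most $k^2$ when $k$ is a large constant multiple of $\sqrt{\log n}+\log d$. Such a $k$ is $o(d)$, because $d=\Omega(\log n)$. Theorem 1(b) for the pair $(\beta_0,\beta)$ finishes the proof. ∎

**Impact of computation.** The classifier in Theorem 1(b) need not be efficient. Efficient classifiers can be much more robust, under the following form of the partite planted clique conjecture [17].

*Conjecture.* Fix $q\in(0,1)$ and $\varepsilon>0$, and take $k\le m^{1-\varepsilon}$ known parts of size $m$. Circuits of size polynomial in $m$ have advantage $o(1)$ in distinguishing $G(km,q)$ from the same graph with a clique planted on one uniform node from each part.

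**Theorem 3.** *Assume the conjecture, and fix $\beta$ and $\varepsilon\in(0,1/2)$. Let $f$ be invariant and computed by circuits of polynomial size. Let $G$ have maximum degree $\Delta=o(\log n)$. Then $|p_c^\beta(G\oplus F)-p_c^\beta(G)|=o(1)$, uniformly over $c$ and $|F|\le n^{1/2-\varepsilon}$.*

The exponent is optimal. By Hoeffding's inequality, adding $O(\sqrt{n\log n})$ edges at one node overturns a classifier that thresholds the maximum degree.

*Proof.* We use the cloning idea of [18]. Choose $S\supseteq V(F)$ of size $k=\lceil2n^{1/2-\varepsilon}\rceil$. Let $G_0$ be $G$ without the edges inside $S$. Both $G$ and $G\oplus F$ have the form $G_0\cup H$ for a graph $H$ on $S$. It therefore suffices to compare $G_0\cup H$ with $G_0$.

Choose an independent set $I$ of size $\Omega(n/(\Delta+1))$ that is disjoint from $S$ and has no edge to $S$. Split it evenly into groups $I_v$ for $v\in S$. The *row* of a node in $S\cup I$ is its noisy adjacency vector to the nodes outside $S\cup I$.

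Put $q=(1-\beta)/\beta$. For $w\in I_v$, the law of the row of $w$ is pointwise at least $q^{2\Delta}$ times the law of the row of $v$. We may therefore generate it by marking $w$ with probability $q^{2\Delta}=n^{-o(1)}$. Marked nodes draw their rows from the law for $v$, and unmarked nodes from the residual law.

Let $m=\lceil\sqrt n\rceil$. With probability $1-o(1)$, every group has at least $m-1$ marked nodes. Condition on the marks, and let the part $V_v$ consist of $v$ and $m-1$ marked nodes of $I_v$. The conditional law of $N_\beta G_0$ is invariant under permutations within the parts.

Take an instance of the conjectured problem on these parts. Between $V_u$ and $V_v$ with $uv\in H$, keep each edge of the instance with probability $\beta$. Generate all other pairs as in $N_\beta G_0$. A null instance yields $N_\beta G_0$. A planted instance yields a relabeling of $N_\beta(G_0\cup H)$. By averaging, all auxiliary randomness can be hard-wired into a circuit. Since $k\le m^{1-\varepsilon}$, a gap bounded away from zero would contradict the conjecture. ∎

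## V. Conclusion

At every graph, the optimal radius of Bernoulli smoothing for invariant classifiers is of the order of the squared anonymity number. It matches the Neyman–Pearson radius at almost all graphs, grows with $n$ at every vertex-transitive graph, and never exceeds $O(\log^2n)$ at fixed confidence.

The result has three limitations. Its constants are large, so it gives orders of growth rather than better numerical certificates for small graphs. It does not determine the radius at noise levels where $\kappa$ jumps. Finally, we give an efficient lower bound on $\kappa$, but no efficient way to compute it in general.
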